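\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[title]{appendix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf\Large $\ell_{1\text{-}2}$ Thresholding with Continuation: False Selections and Sharp Restricted Isometry Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
The iterative thresholding algorithm with continuation (ITAC) takes one $\ell_{1\text{-}2}$ thresholding step for each value of a geometrically decreasing regularization parameter. Hu, Wang and Yang proved that it selects no index outside the support of an $s$-sparse solution when $(\sqrt s+1)\delta_{s+1}<1$. This paper asks how many false indices the ITAC can select under a given restricted isometry constant, and how fast the parameter may decrease. For the absence of false indices, we find the necessary and sufficient condition on the isometry constant, stepsize, noise level and continuation ratio. The isometry threshold is $1/\sqrt{s+1}$. With unit stepsize and $s\ge4$, the $\ell_{1\text{-}2}$ operator permits the fastest continuation that any thresholding operator can permit, and soft thresholding does not. For having fewer than $p$ false indices in every iterate, the threshold for $\delta_{s+p}$ is $\sqrt{p/(s+p)}$, exactly for soft thresholding and asymptotically for the ITAC. This curve joins the sharp constant of orthogonal matching pursuit to that of basis pursuit. In particular, for large $s$, the ITAC with unit stepsize converges at a dimension-free geometric rate whenever $\delta_{2s}$ stays below $1/\sqrt2$ or $\delta_{3s}$ stays below $\sqrt{2/3}$, and neither constant can be increased.

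\section{Introduction}

We consider the recovery of a vector $\bar x\in\R^n$ from the observation
\begin{equation}\label{eq-LS}
b=A\bar x+\varepsilon,\qquad \cS:=\supp(\bar x),\qquad s:=|\cS|\ge1,
\end{equation}
where $A\in\R^{m\times n}$ is given and $\varepsilon$ is noise. A well-studied nonconvex alternative to the Lasso is the $\ell_{1\text{-}2}$ regularization problem \cite{Yin15}
\[
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|_2^2+\lambda(\|x\|_1-\|x\|_2).
\]
The proximal mapping of its penalty has a closed form \cite{LouYan18}, so thresholding algorithms for it are cheap. Their guarantees are usually expressed through the restricted isometry property (RIP) \cite{CandesTao05}. The constant $\delta_q$ is the least number such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta_q\|x\|_2^2$ for all $x$ with at most $q$ nonzero components.

Hu, Wang and Yang \cite{HWY26} combined an $\ell_{1\text{-}2}$ thresholding operator with the continuation technique \cite{Hale08}. Their algorithm, the ITAC, takes one step of size $v$ for each parameter $\lambda_k=\gamma^k\lambda_0$. Let us call an index \emph{false} if it lies outside $\cS$. By \cite[Theorem 3.2]{HWY26} and its proof, the ITAC approaches $\bar x$ without ever selecting a false index if $v\in(0,1]$ and
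\begin{equation}\label{eq-HWY}
1-v+\frac{v(\sqrt s+1)\delta_{s+1}}{1-\eta}\le\gamma<1,
\end{equation}
where $\eta$ is a margin reserved for the noise. To reach a constant independent of $s$, namely $\delta_{3s}<(\sqrt5-1)/2$, they used a second algorithm that truncates each iterate to $s$ components. The same constant is known for iterative hard thresholding \cite{ZhaoLuo23}. Earlier analyses of continuation treat soft and hard thresholding under mutual incoherence \cite{Jiao17}, separable nonconvex penalties under the RIP \cite{HHY25}, and a Lasso homotopy with inner loops under restricted eigenvalue conditions \cite{XiaoZhang13}. More recently, Wu, Dong and Yin \cite{Wu26} added a least squares step to the ITAC and proved convergence to a critical point and a local oracle property.

Sharp constants are known for two other kinds of methods. Orthogonal matching pursuit (OMP) selects no false index if $\delta_{s+1}<1/\sqrt{s+1}$, and this is optimal \cite{Mo15,Wen17}. Its variant that selects $p$ indices at a time succeeds if $\delta_{ps+1}<\sqrt{p/(s+p)}$ \cite{WenGOMP}. Basis pursuit succeeds if $\delta_{ts}<\sqrt{(t-1)/t}$ with $t\ge4/3$, and this is optimal too \cite{CaiZhang14}; see \cite{RZhang26} for sharp thresholds for global minimizers of the sparsity-restricted Lasso. The support of a Lasso solution is known to have size $\mathcal O(s)$ under conditions of this type \cite{FTZ23,ZhangHuang08}. We know of no sharp RIP bound on the number of false indices in the iterates of a continuation algorithm.

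The aim of this paper is to find such bounds. For $v=1$ and $\varepsilon=0$, the results are as follows.
\begin{enumerate}[(i)]
\item For $s\ge4$, the ITAC \emph{never} selects a false index, on all problems with $\delta_{s+1}\le\delta$, if and only if $\gamma\ge\delta\sqrt{s/(1-\delta^2)}$. No thresholding operator admits a smaller $\gamma$. For soft thresholding the exact condition is the stronger one $\gamma\ge\delta\sqrt{s+1}$. See Theorems \ref{thm-suff} and \ref{thm-nec}, which also cover noise and every $v\in(0,1]$.
\item For $s\ge120$, the ITAC \emph{eventually} has support $\cS$, on all such problems, if and only if $\gamma\ge\delta\sqrt s$. It thus identifies the support for $\delta_{s+1}<1/\sqrt s$, which is beyond the limit $1/\sqrt{s+1}$ of the Lasso. See Theorem \ref{thm-ident}.
\item Soft thresholding with a suitable $\gamma$ keeps \emph{fewer than $p$} false indices in every iterate if $\delta_{s+p}<\sqrt{p/(s+p)}$, and no thresholding operator can guarantee this at a larger constant. The ITAC has the same threshold as $s\to\infty$ with $p/s$ bounded. Consequently it reaches the sharp constant of basis pursuit, with no truncation. See Proposition \ref{prop-lower} and Theorems \ref{thm-p} and \ref{thm-CZ}.
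\end{enumerate}
The proof of (i) replaces the Euclidean error by a seminorm that measures only how much of the error can leak to a false index. The proof of (iii) controls three consecutive supports at once, so that the RIP is needed only at order $s+p$.

Section 2 proves (i) and (ii), and Section 3 proves (iii). Section 4 compares the bounds and states what remains open. One technical lemma is proved in the appendix.

We write $A_j$ for the $j$-th column of $A$, and $A_{\cU}$ and $x_{\cU}$ for restrictions to an index set $\cU$. A vector supported in $\cS$ is identified with its restriction to $\cS$. The vector $\one_{\cU}$ is the indicator of $\cU$, and $a_+:=\max\{a,0\}$. With $E:=I-A^\top A$, the RIP says that
\begin{equation}\label{eq-RIP}
\|(Ex)_{\cU}\|_2\le\delta_{|\cU|}\|x\|_2\quad\text{whenever }\supp(x)\subseteq\cU.
\end{equation}

\section{Continuation without false selections}

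Throughout the paper, $\delta,\gamma\in(0,1)$, $v\in(0,1]$, $\eta\in[0,1)$ and $\theta:=1-\eta$.

\subsection{Thresholding operators and the algorithm}

The following properties are in the spirit of \cite{HHY25} and \cite[Lemma 3.2]{HWY26}.

\begin{definition}
A family of maps $\mathbb O_\tau:\R^n\to\R^n$, $\tau>0$, is a thresholding operator if $\supp(\mathbb O_\tau(y))=\{i:|y_i|>\tau\}$ for all $y$ and $\tau$. It has limited shrinkage if also $\|\mathbb O_\tau(y)-y\|_\infty\le\tau$.
\end{definition}

The soft and the $\ell_{1\text{-}2}$ thresholding operators are
\begin{equation}\label{eq-T}
(\mathbb S_\tau(y))_i:=(|y_i|-\tau)_+\sign(y_i),\qquad \mathbb T_\tau(y):=\mathbb S_\tau(y)+\tau u,
\end{equation}
where $u:=\mathbb S_\tau(y)/\|\mathbb S_\tau(y)\|_2$, and $u:=0$ if $\mathbb S_\tau(y)=0$. The added term $\tau u$ saves the shrinkage of one full coordinate.

\begin{lemma}\label{lem-T}
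Both $\mathbb S_\tau$ and $\mathbb T_\tau$ are thresholding operators with limited shrinkage, and the $i$-th component of their value at $y$ lies between $0$ and $y_i$. If $\mathbb T_\tau(y)$ is nonzero and supported in $\cS$, then $\|(y-\mathbb T_\tau(y))_{\cS}\|_2^2\le(s-1)\tau^2$.
\end{lemma}
\begin{proof}
The claims on $\mathbb S_\tau$ are clear. The $i$-th component of $y-\mathbb T_\tau(y)$ is $\tau(1-|u_i|)\sign(y_i)$ if $|y_i|>\tau$. Otherwise it is $y_i$, and $u_i=0$. In both cases its square is at most $\tau^2(1-u_i^2)$. Summing over $\cS$ gives the last claim.
\end{proof}

\begin{algorithm}\label{alg}
Fix a thresholding operator $\mathbb O$ and parameters $\lambda_0>0$ and $\lambda\ge0$. Put $x^0:=0$ and $\lambda_k:=\gamma^k\lambda_0$. If $\lambda_k<\lambda$, stop and return $x^*:=x^k$. Otherwise set
\[
y^k:=x^k-vA^\top(Ax^k-b),\qquad x^{k+1}:=\mathbb O_{v\lambda_k}(y^k).
\]
\end{algorithm}

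For $\mathbb O=\mathbb T$ this is the ITAC of \cite{HWY26}. For $\mathbb O=\mathbb S$ we call it the ISTAC, as in that paper. To treat both together, we put $\sigma:=1$ for the ITAC and $\sigma:=0$ for the ISTAC. If $\lambda=0$, the algorithm does not stop. The set of false indices of $x^k$ is
\[
\cF_k:=\supp(x^k)\setminus\cS.
\]

Assume $\delta_s<1$. Let $\hat x$ be the oracle estimator, that is, the least squares solution supported in $\cS$, and put
\[
r^k:=x^k-\hat x,\qquad \nu:=A^\top(b-A\hat x).
\]
Then $\nu_{\cS}=0$. The vectors $A(\hat x-\bar x)$ and $b-A\hat x$ are orthogonal projections of $\varepsilon$, so
\begin{equation}\label{eq-noise}
\|\hat x-\bar x\|_2\le\frac{\|\varepsilon\|_2}{\sqrt{1-\delta_s}},\qquad \|\nu_{\cF}\|_2\le\sqrt{1+\delta_{|\cF|}}\,\|\varepsilon\|_2\quad\text{for every }\cF.
\end{equation}
For an operator with limited shrinkage, the iteration reads
\begin{equation}\label{eq-iter}
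y^k=x^k-v(A^\top Ar^k-\nu),\qquad x^{k+1}=y^k-v\lambda_k\zeta^k,\qquad\|\zeta^k\|_\infty\le1.
\end{equation}

\begin{definition}
Let $p\ge1$ be an integer. An instance $(A,\bar x,\varepsilon,\lambda_0,\lambda)$ with $|\cS|=s$ is $(p,\delta,\eta)$-admissible if
\[
\delta_{s+p}\le\delta,\qquad \lambda_0\ge\|A^\top b\|_\infty,\qquad \|\nu_{\cF}\|_2\le\eta\lambda\sqrt p\quad\text{whenever }|\cF|\le p.
\]
\end{definition}

The condition on $\lambda_0$ is the usual start of a homotopy. For an admissible instance, we put $B:=I-A_{\cS}^\top A_{\cS}$ and $c:=A_{\cS}^\top b$. Then
\begin{equation}\label{eq-start}
\|B\|\le\delta,\qquad c=(I-B)\hat x,\qquad\|c\|_2\le\sqrt s\lambda_0,\qquad\|r^0\|_2\le\frac{\sqrt s\lambda_0}{1-\delta}.
\end{equation}

The first nonzero iterate already imposes a limit on every operator. Define
\[
\rho_p:=\frac{\delta}{\sqrt{1-\delta^2}}\sqrt{\frac sp},\qquad\text{so that}\qquad\rho_p<1\iff\delta<\sqrt{\frac p{s+p}}.
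\]

\begin{proposition}\label{prop-lower}
If $\gamma<\rho_p/\theta$, then there is a $(p,\delta,\eta)$-admissible instance on which $|\cF_2|=p$, for every thresholding operator and every stepsize.
\end{proposition}
\begin{proof}
Let $n=s+p$ and $\cF=\cS^c$, and put $f:=\one_{\cS}/\sqrt s$ and $g:=\one_{\cF}/\sqrt p$. Choose a square matrix $A$ with
\[
A^\top A=I-\delta^2(ff^\top-gg^\top)+\delta\sqrt{1-\delta^2}\,(fg^\top+gf^\top).
\]
The eigenvalues of the right side lie in $\{1-\delta,1,1+\delta\}$. For $\bar x:=\one_{\cS}/(1-\delta^2)$ we have $A^\top A\bar x=\one_{\cS}+\rho_p\one_{\cF}$. Put
\[
\lambda_0:=\max\Big\{1,\frac{\rho_p}{1-\eta\gamma}\Big\},\qquad\lambda:=\gamma\lambda_0,
\]
and define $\varepsilon$ by $A^\top\varepsilon=\eta\lambda\one_{\cF}$. Then $\hat x=\bar x$, $\nu=\eta\lambda\one_{\cF}$ and $A^\top b=\one_{\cS}+(\rho_p+\eta\lambda)\one_{\cF}$. Thus the instance is admissible and $x^1=0$. For either value of the maximum, $\theta\gamma\lambda_0<\rho_p$. Hence $y^1_j=v(\rho_p+\eta\lambda)>v\lambda_1$ for all $j\in\cF$.
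\end{proof}

The square examples in this paper can be made underdetermined by adding a wide RIP matrix as a second diagonal block.

\subsection{A seminorm for the false correlations}

For a $(1,\delta,\eta)$-admissible instance and $r\in\R^{\cS}$, define
\[
V(r):=\|Dr\|_2=\big(\delta^2\|r\|_2^2-\|Br\|_2^2\big)^{1/2},\qquad D:=(\delta^2I-B^2)^{1/2}.
\]
The matrix $D/\delta$ is the defect operator in the Halmos dilation \cite{Halmos50} of $B/\delta$. In this seminorm, the old error and the new shrinkage add in squares, whatever their directions are.

\begin{lemma}\label{lem-V}
For all $r,z\in\R^{\cS}$ and $j\notin\cS$, the following hold.
\begin{enumerate}[{\rm(i)}]
\item $|A_j^\top A_{\cS}r|\le V(r)$.
\item $V(Br+z)^2\le\delta^2\big(V(r)^2+\|z\|_2^2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Inequality \eqref{eq-RIP} with $\cU=\cS\cup\{j\}$ gives $\|Br\|_2^2+|A_j^\top A_{\cS}r|^2\le\delta^2\|r\|_2^2$.

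(ii) Since $B$ and $D$ commute, $D(Br+z)=B(Dr)+Dz$. This is the block matrix $[B\ \ D]$ applied to the vector $(Dr,z)$. That matrix has norm $\delta$, because $B^2+D^2=\delta^2I$.
\end{proof}

The saving in Lemma \ref{lem-T} is lost when the new iterate is zero. This happens at the start, and it can happen again later because $\mathbb T_\tau$ is discontinuous. The next lemma handles these steps. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem-zero}
Let $\delta^2\le1/5$, and run the ITAC on a $(1,\delta,\eta)$-admissible instance. If $\cF_0=\dots=\cF_k=\emptyset$ and $x^{k+1}=0$, then $V(\hat x)\le\rho_1\lambda_k$.
\end{lemma}

\subsection{The exact range of the continuation parameter}

For an integer $N\ge1$, put
\[
\gamma_N:=1-v+v\delta\sqrt{1+N/\theta^2}.
\]

\begin{theorem}\label{thm-suff}
Run Algorithm \ref{alg} on a $(1,\delta,\eta)$-admissible instance, and suppose that one of the following holds:
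\begin{enumerate}[{\rm(i)}]
\item $\mathbb O$ has limited shrinkage and $\gamma\ge\gamma_s$;
\item $\mathbb O=\mathbb T$, $s\ge4$ and $\gamma\ge\max\{\rho_1/\theta,\gamma_{s-1}\}$.
\end{enumerate}
Then every iterate satisfies
\begin{equation}\label{eq-suff}
\cF_k=\emptyset\qquad\text{and}\qquad\|x^k-\hat x\|_2\le\frac{v\sqrt s}{\gamma-(1-v+v\delta)}\,\lambda_k.
\end{equation}
\end{theorem}
\begin{proof}
We show by induction that
\begin{equation}\label{eq-ind}
\cF_k=\emptyset\qquad\text{and}\qquad V(r^k)\le\theta\lambda_k.
\end{equation}
In both cases $\rho_1<\theta$. Indeed, $\gamma<1$, and $\gamma_s<1$ is equivalent to $\rho_1<\theta$. Since $\hat x=B\hat x+c$, Lemma \ref{lem-V}(ii) and \eqref{eq-start} give $(1-\delta^2)V(\hat x)^2\le\delta^2s\lambda_0^2$. Hence $V(r^0)\le\rho_1\lambda_0$, and \eqref{eq-ind} holds for $k=0$.

Suppose that \eqref{eq-ind} holds up to $k$ and that $\lambda_k\ge\lambda$. For $j\notin\cS$, \eqref{eq-iter} and Lemma \ref{lem-V}(i) give
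\[
|y_j^k|\le v\big(V(r^k)+|\nu_j|\big)\le v(\theta\lambda_k+\eta\lambda)\le v\lambda_k.
\]
Thus $\cF_{k+1}=\emptyset$, and
\begin{equation}\label{eq-rec}
r^{k+1}=(1-v)r^k+v(Br^k-\lambda_k\zeta^k_{\cS}).
\end{equation}
If $\|\zeta^k_{\cS}\|_2^2\le N$, the triangle inequality and Lemma \ref{lem-V}(ii) yield
\[
V(r^{k+1})\le(1-v)\theta\lambda_k+v\delta\lambda_k\sqrt{\theta^2+N}=\gamma_N\theta\lambda_k.
\]
In case (i), we take $N=s$. In case (ii) with $x^{k+1}\ne0$, Lemma \ref{lem-T} allows $N=s-1$. In case (ii) with $x^{k+1}=0$, we note that $\rho_1<1$ implies $\delta^2<1/(s+1)\le1/5$. Lemma \ref{lem-zero} then gives $V(r^{k+1})=V(\hat x)\le\rho_1\lambda_k$. In every case $V(r^{k+1})\le\theta\lambda_{k+1}$, which proves \eqref{eq-ind}.

Finally, \eqref{eq-rec} gives $\|r^{k+1}\|_2\le(1-v+v\delta)\|r^k\|_2+v\sqrt s\lambda_k$. The estimate in \eqref{eq-suff} follows by induction, starting from \eqref{eq-start}.
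\end{proof}

These conditions are also necessary, for every stepsize and noise margin.

\begin{theorem}\label{thm-nec}
Suppose that no false index is selected on any $(1,\delta,\eta)$-admissible instance.
\begin{enumerate}[{\rm(i)}]
\item If the algorithm is the ISTAC, then $\gamma\ge\gamma_s$.
\item If the algorithm is the ITAC and $s\ge2$, then $\gamma\ge\max\{\rho_1/\theta,\gamma_{s-1}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop-lower} gives $\gamma\ge\rho_1/\theta$. Let $N:=s-\sigma$, and suppose that $\gamma<\gamma_N$. Put
\[
\beta:=\frac{\delta}{\sqrt{1+N/\theta^2}},\qquad\mu:=1-v+v\beta\in(0,1),
\]
so that $\gamma_N=\mu+v\beta N/\theta^2$. Let $e\in\R^s$ have its first $N$ components equal to $\beta/\theta$ and any remaining component zero. Choose a square matrix $A$ and a vector $\bar x$ with
\begin{equation}\label{eq-example}
A^\top A=\begin{pmatrix}(1-\beta)I&e\\ e^\top&1+\beta\end{pmatrix},\qquad \bar x=(1,\dots,1,L,0)^\top\in\R^{s+1},
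\end{equation}
where $L\ge1$. Since $\beta^2+\|e\|_2^2=\delta^2$, we have $\delta_{s+1}=\delta$. Fix $\lambda_0:=\|A^\top A\bar x\|_\infty/\theta$. For any $\lambda\in[0,\lambda_0]$, the noise defined by $A^\top\varepsilon=(0,\dots,0,\eta\lambda)^\top$ gives an admissible instance with $\hat x=\bar x$.

As long as no false index is selected, the iterates obey
\begin{equation}\label{eq-restricted}
y^k_{\cS}=\bar x+\mu(x^k-\bar x),\qquad x^{k+1}=\mathbb O_{v\lambda_k}(y^k_{\cS}).
\end{equation}
This recursion does not involve $\lambda$, and we let it run for all $k$. By Lemma \ref{lem-T}, $0\le x^k\le\bar x$ componentwise. Since $\mu<1$ and $\lambda_k\to0$, we have $x^k\to\bar x$. Therefore $\zeta^k_{\cS}\to\one_{\cS}-\sigma\bar x/\|\bar x\|_2$. The numbers $a_k:=\langle e,\bar x-x^k\rangle/\lambda_k\ge0$ satisfy
\begin{equation}\label{eq-a}
\gamma a_{k+1}=\mu a_k+v\langle e,\zeta^k_{\cS}\rangle,\qquad v\langle e,\zeta^k_{\cS}\rangle\to\kappa:=\frac{v\beta N}{\theta}\Big(1-\frac{\sigma}{\|\bar x\|_2}\Big).
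\end{equation}
As $\gamma<\gamma_N$, we may take $L$ so large that $\kappa>\max\{0,\theta(\gamma-\mu)\}$.

If $a_k\le\theta$ for all $k$, then $a:=\limsup a_k\in[0,\theta]$ satisfies $(\gamma-\mu)a=\kappa$, which is impossible. So $a_k>\theta$ for some $k$. Take $\lambda:=\lambda_k$. Then $y^k_{s+1}=v\lambda_k(a_k+\eta)>v\lambda_k$, and the false index $s+1$ is selected. This is a contradiction.
\end{proof}

\begin{remark}\label{rem-exact}
{\rm(i)} Each condition of Theorem \ref{thm-suff} can be met by some $\gamma<1$ exactly when $\delta\sqrt{1+s/\theta^2}<1$. Without noise this is $\delta<1/\sqrt{s+1}$. By Proposition \ref{prop-lower}, this threshold is sharp for every operator with limited shrinkage.

{\rm(ii)} Let $v=1$ and $\rho_1<\theta$. Then $\gamma_{s-1}\le\delta\sqrt s/\theta<\rho_1/\theta$ and $\gamma_s^2=\delta^2+(1-\delta^2)(\rho_1/\theta)^2>(\rho_1/\theta)^2$. Thus the ITAC attains the bound of Proposition \ref{prop-lower}, which applies to all operators. The ISTAC misses it for every $v\in(0,1]$.

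{\rm(iii)} Theorem \ref{thm-suff}(i) already replaces $\sqrt s+1$ in \eqref{eq-HWY} by $\sqrt{s+\theta^2}$. By \eqref{eq-noise}, the terminal parameter $\lambda=\sqrt{1+\delta_s}\|\varepsilon\|_2/\eta$ of \cite{HWY26} is admissible. We need only $\lambda\ge\|\nu\|_\infty/\eta$, which is much smaller for random noise. Our starting rule is computable, and differs from the rule $\lambda_0\ge\|\bar x\|_2/(\sqrt s+1)$ used there.
\end{remark}

\subsection{Finite identification of the support}

The bound $\gamma\ge\rho_1$ is forced by the steps at which the iterate leaves zero. If early mistakes are tolerated, the ITAC passes the constant $1/\sqrt{s+1}$. We use the inequality $\delta_{lq}\le l\delta_{2q}$ for positive integers $l$ and $q$; see \cite[Corollary 3.4]{NeedellTropp09}.

\begin{theorem}\label{thm-ident}
Let $s\ge120$ and $v=1$, and consider the $(1,\delta,0)$-admissible instances with $\varepsilon=0$ and $\lambda=0$. The ITAC satisfies $\supp(x^k)=\cS$ for all large $k$ on every such instance if and only if $\gamma\ge\delta\sqrt s$. For the ISTAC this property fails whenever $\gamma<\delta\sqrt{s+1}$.
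\end{theorem}
\begin{proof}
Let $\gamma\ge\delta\sqrt s$ and $p:=\lceil s/2\rceil$. Then $\delta_{s+2p}\le\delta_{4p}\le4\delta_{2p}\le4\delta$. We first show that
\begin{equation}\label{eq-crude}
|\cF_k|<p\qquad\text{and}\qquad4\delta\|r^k\|_2\le\sqrt p\,\lambda_k.
\end{equation}
For $k=0$ this follows from \eqref{eq-start}, since $4\delta\sqrt s/(1-\delta)<5<\sqrt p$. Assume \eqref{eq-crude} at $k$, and note that $y^k=\bar x+Er^k$. If $\cF_{k+1}$ contained a set $\cF$ of size $p$, then
\[
\sqrt p\,\lambda_k<\|(Er^k)_{\cF}\|_2\le4\delta\|r^k\|_2,
\]
contrary to \eqref{eq-crude}. So $|\cF_{k+1}|<p$, and
\[
\|r^{k+1}\|_2\le4\delta\|r^k\|_2+\sqrt{s+p}\,\lambda_k\le(1+\sqrt3)\sqrt p\,\lambda_k.
\]
Since $4(1+\sqrt3)\delta\le\sqrt{120}\,\delta\le\gamma$, this proves \eqref{eq-crude} at $k+1$.

In particular, $x^k\to\bar x$ and $y^k\to\bar x$. Hence $\zeta^k_{\cS}\to\bar\zeta:=\sign(\bar x)-\bar x/\|\bar x\|_2$, where
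\[
\|\bar\zeta\|_2^2=s+1-2\|\bar x\|_1/\|\bar x\|_2<s-1.
\]
Let $h\in\R^{\cS}$ solve $\gamma h=Bh-\bar\zeta$. Lemma \ref{lem-V}(ii) gives $(\gamma^2-\delta^2)V(h)^2\le\delta^2\|\bar\zeta\|_2^2$, and so $V(h)<1$. By Lemma \ref{lem-V}(i), $|(Eh)_j|<1$ for all $j\notin\cS$.

Put $h^k:=r^k/\lambda_k$. On $\cS$ we have $\gamma(h^{k+1}-h)=E(h^k-h)+o(1)$. The enlargement factor $1+\lambda_k/\|\mathbb S_{\lambda_k}(y^k)\|_2$ tends to $1$, so for $j\notin\cS$,
\[
\gamma|h_j^{k+1}|=(1+o(1))\big(|(Eh^k)_j|-1\big)_+\le(1+o(1))\,|(E(h^k-h))_j|.
\]
Applying \eqref{eq-RIP} on $\cS\cup\cF_k\cup\cF_{k+1}$, we obtain
\[
\gamma\|h^{k+1}-h\|_2\le(4\delta+o(1))\|h^k-h\|_2+o(1).
\]
As $4\delta<\gamma$, it follows that $h^k\to h$. Thus $|(Eh^k)_j|<1$ for all $j\notin\cS$ and all large $k$. Together with $x^k\to\bar x$, this gives $\supp(x^k)=\cS$ for all large $k$.

Conversely, suppose that $\gamma<\delta\sqrt{N+1}$, where $N=s-\sigma$. Use the instance \eqref{eq-example} with $\eta=0$, $v=1$ and $L$ large, so that $\kappa>\gamma-\beta$. By first decreasing $\delta$ if necessary, we may assume that $\beta=\delta/\sqrt{N+1}<\gamma<\delta\sqrt{N+1}$. If $\cF_k=\emptyset$ for all large $k$, then \eqref{eq-restricted} and \eqref{eq-a} hold for all large $k$. Hence $y^k_{s+1}/\lambda_k=a_k\to\kappa/(\gamma-\beta)>1$, which is a contradiction.
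\end{proof}

\begin{remark}
If $\delta>1/\sqrt{s+1}$, the Lasso fails on \eqref{eq-example} with $N=s$ and $\eta=0$, for every parameter $\lambda>0$. A solution with support $\cS$ would have positive components there. The correlation of its residual with the last column would then be $\lambda s\beta/(1-\beta)>\lambda$, contrary to the optimality condition. So the range $1/\sqrt{s+1}<\delta<1/\sqrt s$ separates the ITAC from the Lasso itself. We have not optimized the number $120$.
\end{remark}

\section{Continuation with few false selections}

We now allow larger isometry constants and count the false indices that appear. In this section $v=1$, unless stated otherwise.

\subsection{The number of false indices}

\begin{lemma}\label{lem-inverse}
Let $\supp(r)\subseteq\cU$, $\delta_{|\cU|}\le\delta$ and $g:=(A^\top Ar)_{\cU}$. Then $\|(1-\delta^2)r_{\cU}-g\|_2\le\delta\|g\|_2$.
\end{lemma}
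\begin{proof}
The spectrum of $G:=A_{\cU}^\top A_{\cU}$ lies in $[1-\delta,1+\delta]$, and hence so does that of $(1-\delta^2)G^{-1}$. Apply $(1-\delta^2)G^{-1}-I$ to $g=Gr_{\cU}$.
\end{proof}

\begin{theorem}\label{thm-p}
Suppose that $\gamma>\delta$ and
\begin{equation}\label{eq-cond-p}
\delta\left(\sqrt{s+p}+\frac{3(1-\gamma)\sqrt{s+p}+7\sigma}{\gamma^2(\gamma-\delta)}\right)\le(1-2\eta)\sqrt p.
\end{equation}
Then, on every $(p,\delta,\eta)$-admissible instance, every iterate of the ITAC $(\sigma=1)$ or the ISTAC $(\sigma=0)$ satisfies
\begin{equation}\label{eq-res-p}
|\cF_k|<p\qquad\text{and}\qquad\|x^k-\hat x\|_2\le\frac{(1+\eta)\sqrt{s+p}}{\gamma-\delta}\,\lambda_k.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $\lambda_0\ge\lambda$, since otherwise \eqref{eq-start} suffices. Then $x^1=0$, because $\lambda_0\ge\|A^\top b\|_\infty$. For the same reason, the recursion remains valid for negative $k$ if we put $x^k:=0$ and $\lambda_k:=\gamma^k\lambda_0$. Write
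\[
d^k:=x^{k+1}-x^k,\qquad\cU_k:=\cS\cup\cF_{k-1}\cup\cF_k\cup\cF_{k+1},\qquad\omega:=\frac{(1-\gamma)\sqrt{s+p}+2\sigma}{\gamma-\delta},
\]
and note that $y^{k}-y^{k-1}=Ed^{k-1}$. We show by induction that, whenever $\lambda_k\ge\lambda$,
\begin{equation}\label{eq-ind-p}
|\cU_k|<s+p\qquad\text{and}\qquad\|d^k\|_2\le\omega\lambda_k.
\end{equation}

This is trivial for $k\le0$. Let $k\ge1$, and assume it for all smaller indices. The set $\cS\cup\cF_{k-1}\cup\cF_k$ lies in $\cU_{k-1}$, so it has fewer than $s+p$ elements. Choose $\cU$ with
\[
\cS\cup\cF_{k-1}\cup\cF_k\subseteq\cU\subseteq\cU_k,\qquad|\cU|=\min\{|\cU_k|,s+p\}.
\]
The vector $d^{k-1}$ is supported in $\cU$, and $d^{k-2}$ is supported in $\cU_{k-1}\supseteq\cF_{k-1}$. By \eqref{eq-RIP},
\begin{equation}\label{eq-moves}
\|(y^k-y^{k-1})_{\cU}\|_2\le\delta\omega\lambda_{k-1},\qquad\|(y^{k-1}-y^{k-2})_{\cF_{k-1}}\|_2\le\delta\omega\lambda_{k-2}.
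\end{equation}
Each component of $\mathbb S_\tau(y)$ is $1$-Lipschitz in $y_i$ and in $\tau$. Hence \eqref{eq-T} and \eqref{eq-moves} give
\begin{equation}\label{eq-speed}
\|d^k_{\cU}\|_2\le\big(\delta\omega+(1-\gamma)\sqrt{s+p}+2\sigma\big)\lambda_{k-1}=\omega\lambda_k.
\end{equation}
If $|\cU|<s+p$, then $\cU=\cU_k$ contains $\supp(d^k)$, and \eqref{eq-ind-p} follows.

It remains to exclude $|\cU|=s+p$. In that case $\cF:=\cU\setminus\cS$ has $p$ elements. By \eqref{eq-iter},
\[
g:=(A^\top Ar^k)_{\cU}=(x^k-y^k+\nu)_{\cU}=(\nu-d^k-\lambda_k\zeta^k)_{\cU}.
\]
On $\cF$ we have $r^k=x^k$, so $(1-\delta^2)r^k-g$ equals $y^k-\delta^2x^k-\nu$ there. Lemma \ref{lem-inverse} and \eqref{eq-speed} therefore yield
\begin{equation}\label{eq-upper}
\|(y^k-\delta^2x^k)_{\cF}\|_2\le\delta\|g\|_2+\|\nu_{\cF}\|_2\le\big(\delta\sqrt{s+p}+\delta\omega+2\eta\sqrt p\big)\lambda_k.
\end{equation}
On the other hand, each index of $\cF$ passed the threshold in one of three consecutive steps. Define $w\in\R^{\cF}$ by
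\[
w_j:=\begin{cases}
y_j^{k-1}-\delta^2(\mathbb S_{\lambda_{k-1}}(y^{k-1}))_j,&j\in\cF_k,\\
y_j^{k-2},&j\in\cF_{k-1}\setminus\cF_k,\\
y_j^k,&j\in\cF\setminus(\cF_{k-1}\cup\cF_k).
\end{cases}
\]
In these three cases, $|w_j|$ exceeds $\lambda_{k-1}$, $\lambda_{k-2}$ and $\lambda_k$, respectively. Hence $\|w\|_2>\sqrt p\,\lambda_k$. Moreover, by \eqref{eq-T} and \eqref{eq-moves},
\[
\|(y^k-\delta^2x^k)_{\cF}-w\|_2\le\delta\omega(\lambda_{k-1}+\lambda_{k-2})+\sigma\delta^2\lambda_{k-1}.
\]
Combining these two estimates with \eqref{eq-upper}, we get
\[
(1-2\eta)\sqrt p<\delta\Big(\sqrt{s+p}+\frac{3\omega}{\gamma^2}+\frac{\sigma\delta}{\gamma}\Big).
\]
Since $\delta/\gamma\le1\le1/(\gamma^2(\gamma-\delta))$, this contradicts \eqref{eq-cond-p}. Thus \eqref{eq-ind-p} holds, and with it the first claim of \eqref{eq-res-p}.

Finally, $r^{k+1}=Er^k+\nu-\lambda_k\zeta^k$, and both $r^k$ and $r^{k+1}$ are supported in $\cU_k$. Hence
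\[
\|r^{k+1}\|_2\le\delta\|r^k\|_2+(1+\eta)\sqrt{s+p}\,\lambda_k.
\]
The second claim follows by induction from \eqref{eq-start}.
\end{proof}

\begin{remark}\label{rem-p}
{\rm(i)} For the ISTAC, \eqref{eq-cond-p} holds for some $\gamma<1$ and $\eta>0$ whenever $\delta<\sqrt{p/(s+p)}$. If $\delta\ge\sqrt{p/(s+p)}$, then $\rho_p\ge1$, and Proposition \ref{prop-lower} produces $p$ false indices for every operator and every $\gamma$. So this threshold is exact for all $s$ and $p$. For the ITAC it suffices that
\[
\delta\Big(\sqrt{s+p}+\frac7{1-\delta}\Big)<\sqrt p.
\]
Its threshold is therefore $(1-\mathcal O(s^{-1/2}))\sqrt{p/(s+p)}$, uniformly for bounded $p/s$.

{\rm(ii)} The speed of continuation has the right order near the threshold. Let $\eta=0$ and $\alpha:=\delta\sqrt{(s+p)/p}<1$. For the ISTAC, the choice $1-\gamma=(1-\delta)(1-\alpha)/6$ satisfies \eqref{eq-cond-p}, because then $3(1-\gamma)/(\gamma^2(\gamma-\delta))\le1-\alpha$. Proposition \ref{prop-lower} requires $1-\gamma\le1-\rho_p^2\le2(1-\alpha)/(1-\delta^2)$.
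\end{remark}

Letting $\gamma\to1$ gives the sharp count for the Lasso as a by-product.

\begin{corollary}
Let $\varepsilon=0$ and $\delta_{s+p}\le\delta<\sqrt{p/(s+p)}$. For every $\tau>0$, the function $\frac12\|Ax-b\|_2^2+\tau\|x\|_1$ has a unique minimizer, which has fewer than $p$ false indices. The constant $\sqrt{p/(s+p)}$ cannot be increased.
\end{corollary}
\begin{proof}
Fix $\lambda_0>\max\{\tau,\|A^\top b\|_\infty\}$, run the ISTAC with $\lambda=0$ and $\gamma=(\tau/\lambda_0)^{1/K}$, and let $K\to\infty$. By \eqref{eq-res-p} and \eqref{eq-ind-p}, the points $x^K$ are bounded and $d^K\to0$. Any cluster point $x$ satisfies $x=\mathbb S_\tau(x-A^\top(Ax-b))$. It is thus a minimizer, and it has fewer than $p$ false indices.

These indices lie in $\mathcal J:=\{j\notin\cS:|A_j^\top(Ax-b)|=\tau\}$. Suppose that $|\mathcal J|\ge p$, and choose $\cF\subseteq\mathcal J$ of size $p$ containing them. Apply Lemma \ref{lem-inverse} to $r=x-\bar x$ and $\cU=\cS\cup\cF$. The optimality condition gives $\|g\|_\infty\le\tau$ and $r_jg_j\le0$ on $\cF$. Hence $\tau\sqrt p\le\delta\tau\sqrt{s+p}$, which is false. So $|\mathcal J|<p$. All minimizers have the same image under $A$ and are supported in $\cS\cup\mathcal J$, where $A$ is injective. This proves uniqueness.

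If $\delta>\sqrt{p/(s+p)}$, take the noiseless instance of Proposition \ref{prop-lower}. For $\tau$ slightly below $\rho_p>1$, its minimizer is $(\rho_p-\tau)\one_{\cF}/(1+\delta^2)$, which has $p$ false indices.
\end{proof}

\subsection{The sharp recovery bound}

Taking $p$ proportional to $s$ gives recovery under a constant isometry bound. The matrix in part (ii) is the one that Cai and Zhang \cite{CaiZhang14} used for basis pursuit.

\begin{theorem}\label{thm-CZ}
Let $t>1$, $p:=\lceil(t-1)s\rceil$ and $\delta_*:=\sqrt{(t-1)/t}$.
\begin{enumerate}[{\rm(i)}]
\item Let $\delta<\delta_*$. There are $\gamma,\eta\in(0,1)$, $C$ and $s_0$, depending only on $t$ and $\delta$, with the following property. If $s\ge s_0$, $\delta_{\lceil ts\rceil}\le\delta$, $\lambda_0\ge\|A^\top b\|_\infty$ and $\lambda=\sqrt{2/p}\,\|\varepsilon\|_2/\eta$, then every iterate of the ITAC satisfies
\[
|\cF_k|<p,\qquad\|x^k-\bar x\|_2\le C\big(\sqrt s\,\lambda_0\gamma^k+\|\varepsilon\|_2\big).
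\]
If $\varepsilon\ne0$, its output satisfies $\|x^*-\bar x\|_2\le C\|\varepsilon\|_2$. The same holds for the ISTAC with $s_0=1$.
\item Let $t\ge4/3$ and $\delta>\delta_*$. For all large $s$, there are $A$ with $\delta_{\lceil ts\rceil}\le\delta$ and an $s$-sparse $\bar x$ such that, with $\varepsilon=0$, all iterates of both algorithms satisfy $\|x^k-\bar x\|_2\ge\|\bar x\|_2/\sqrt2$. This holds for every choice of $v$, $\gamma$ and $\lambda_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $\gamma\in(\delta,1)$ and $\eta>0$ such that
\[
\delta\Big(1+\frac{3(1-\gamma)}{\gamma^2(\gamma-\delta)}\Big)<(1-2\eta)\delta_*.
\]
Since $\sqrt{p/(s+p)}\ge\delta_*$, condition \eqref{eq-cond-p} holds for all $s$ if $\sigma=0$, and for all large $s$ if $\sigma=1$. The instance is admissible by \eqref{eq-noise}. The estimates follow from \eqref{eq-res-p} and \eqref{eq-noise}, together with $\lambda_k<\lambda$ at the output.

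(ii) Here $\delta_*\ge1/2$. Put $N:=\lceil s\delta_*/(1-\delta_*)\rceil\ge s$, $n:=s+N$ and $a:=s/N\le1$, and define
\[
w:=\one_{\cS}-a\one_{\cS^c},\qquad A:=\sqrt{1+\delta}\,\Big(I-\frac{ww^\top}{\|w\|_2^2}\Big),\qquad\bar x:=\one_{\cS}.
\]
For a unit vector $x$ with at most $s+p$ nonzero components,
\[
\frac{\langle w,x\rangle^2}{\|w\|_2^2}\le\frac{s+pa^2}{s(1+a)}\longrightarrow\frac{2\delta_*}{1+\delta_*}<\frac{2\delta}{1+\delta}\qquad(s\to\infty).
\]
Thus $1-\delta\le\|Ax\|_2^2\le1+\delta$ for large $s$.

The all-ones vector $\one$ is orthogonal to $w$, and $\bar x=(w+a\one)/(1+a)$. So $\one$ is an eigenvector of $A^\top A$, and $A^\top b$ is a multiple of $\one$. Both thresholding operators preserve the line spanned by $\one$, and hence all iterates lie on it. The distance from $\bar x$ to this line is $\|w\|_2/(1+a)=\sqrt{s/(1+a)}\ge\sqrt{s/2}$.
\end{proof}

\begin{remark}
For $t=3$, the constant is $\sqrt{2/3}\approx0.816$, against $0.618$ for the truncated algorithm in \cite[Theorem 3.1]{HWY26} and for iterative hard thresholding in \cite{ZhaoLuo23}. The stepsize does not depend on $\|A\|$, and without noise the algorithm needs no knowledge of $s$.
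\end{remark}

\section{Comparison of the bounds}

Table \ref{tab} evaluates the smallest continuation parameter that guarantees the absence of false indices, for $v=1$ and $\eta\to0$. The number of iterations needed to reach a given $\lambda/\lambda_0$ is proportional to $1/\log(1/\gamma)$. In the first row, the exact bound reduces it by a factor of about $4.4$ relative to \eqref{eq-HWY}. The advantage of the ITAC over the ISTAC is strict, but it fades as $s$ grows, since it amounts to one coordinate.

\begin{table}[h]
\centering
\caption{Smallest $\gamma$ given by each bound.}\label{tab}
\begin{tabular}{cc|c|cc}
\hline
$s$&$\delta_{s+1}$&Condition \eqref{eq-HWY}&ISTAC (exact)&ITAC (exact)\\ \hline
4&0.30&0.9000&0.6708&0.6290\\
4&0.40&none&0.8944&0.8729\\
16&0.19&0.9500&0.7834&0.7741\\
100&0.09&0.9900&0.9045&0.9037\\ \hline
\end{tabular}
\end{table}

Three points are not settled here. For $s\le3$, we have the exact isometry threshold of the ITAC but not its exact range of $\gamma$. For $p\ge2$, the isometry threshold of the ITAC is determined only asymptotically. Also for $p\ge2$, the best value of $1-\gamma$ is determined only up to the factor in Remark \ref{rem-p}(ii).

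\begin{appendices}
\section{Proof of Lemma \ref{lem-zero}}\label{app}

All vectors in this proof are restricted to $\cS$. Put $M:=(1-v)I+vB$ and $\tau_j:=v\lambda_j$, so that $y^j=vc+Mx^j$ and $x^{j+1}=\mathbb T_{\tau_j}(y^j)$ for $j\le k$. Write $x:=x^k$ and $\tau:=\tau_k$. Since $x^{k+1}=0$, we have $\|y^k\|_\infty\le\tau$. We first prove that
\begin{equation}\label{eq-align}
2\langle c,x\rangle\ge\tfrac54\|x\|_2^2.
\end{equation}
This is trivial if $x=0$. Otherwise $k\ge1$ and $\|x\|_2\ge\tau_{k-1}\ge\tau$. Put $x':=x^{k-1}$.

\medskip\noindent
Case 1: $\|x'\|_2^2\le\frac12\|x\|_2^2$. Lemma \ref{lem-T} gives $\langle y^{k-1},x\rangle\ge\|x\|_2^2$. Therefore
\[
v\langle c,x\rangle\ge\|x\|_2^2-\langle Mx',x\rangle\ge\Big(1-\frac{1-v+v\delta}{\sqrt2}\Big)\|x\|_2^2\ge v\Big(1-\frac\delta{\sqrt2}\Big)\|x\|_2^2.
\]
This implies \eqref{eq-align}, because $\delta/\sqrt2\le1/\sqrt{10}<3/8$.

\medskip\noindent
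Case 2: $\|x'\|_2^2>\frac12\|x\|_2^2$. We use a two-step energy, as in the theory of threshold networks with parallel updates \cite{Goles85}. For $\kappa>0$, let
\begin{align*}
Q_\kappa(z)&:=\kappa\|z\|_1+\tfrac12(\|z\|_2-\kappa)_+^2,\\
H_\kappa(z,z')&:=Q_\kappa(z)+Q_\kappa(z')-v\langle c,z+z'\rangle-\langle z,Mz'\rangle.
\end{align*}
The function $H_\kappa$ is symmetric. It is nondecreasing in $\kappa$, because $\partial_\kappa Q_\kappa(z)=\|z\|_1-(\|z\|_2-\kappa)_+\ge0$.

The point $\mathbb T_\kappa(y)$ minimizes $Q_\kappa(z)-\langle y,z\rangle$. Indeed, this function is at least
\[
\tfrac12(\|z\|_2-\kappa)_+^2-\|\mathbb S_\kappa(y)\|_2\|z\|_2,
\]
and $z=\mathbb T_\kappa(y)$ both minimizes this lower bound and gives equality. Hence $x^{j+1}$ minimizes $H_{\tau_j}(x^j,\cdot)$. It follows that $H_{\tau_0}(x^0,x^1)\le H_{\tau_0}(0,0)=0$ and, for $1\le j\le k$,
\[
H_{\tau_j}(x^j,x^{j+1})\le H_{\tau_j}(x^{j-1},x^j)\le H_{\tau_{j-1}}(x^{j-1},x^j).
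\]
Thus $H_\tau(x',x)\le0$, that is, $v\langle c,x\rangle\ge Q_\tau(x)+Q_\tau(x')-\langle y^k,x'\rangle$. Using $\|x\|_1\ge\|x\|_2\ge\tau$ and $\|y^k\|_\infty\le\tau$, we obtain
\[
2v\langle c,x\rangle\ge\|x\|_2^2+\tau^2+(\|x'\|_2-\tau)_+^2\ge\|x\|_2^2+\tfrac12\|x'\|_2^2\ge\tfrac54\|x\|_2^2.
\]
As $v\le1$, \eqref{eq-align} follows in this case too.

\medskip
By \eqref{eq-align}, $\langle c+Bx,x\rangle\ge(\frac58-\delta)\|x\|_2^2\ge0$. Since $y^k/v=c+Bx+\frac{1-v}vx$, this gives
\begin{equation}\label{eq-cBx}
\|c+Bx\|_2\le\|y^k\|_2/v\le\sqrt s\,\lambda_k.
\end{equation}
Now put $w:=(B-\delta^2I)\hat x$. From $c=(I-B)\hat x$ we get
\[
\delta^2\|c\|_2^2-(1-\delta^2)V(\hat x)^2=\|w\|_2^2,\qquad(B-\delta^2I)c=(I-B)w.
\]
Expanding both sides with these relations verifies the identity
\begin{multline*}
\delta^2\|c+Bx\|_2^2-(1-\delta^2)V(\hat x)^2=\delta^4\Big(2\langle c,x\rangle-\frac{\|x\|_2^2}{1-\delta^2}\Big)\\
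+\|w+\delta^2(I-B)x\|_2^2+\frac{\delta^2}{1-\delta^2}\|(1-\delta^2)Bx+\delta^2x\|_2^2.
\end{multline*}
The right side is nonnegative by \eqref{eq-align}, because $1/(1-\delta^2)\le5/4$. Together with \eqref{eq-cBx}, this yields $(1-\delta^2)V(\hat x)^2\le\delta^2s\lambda_k^2$, as claimed. \qed
\end{appendices}

\end{document}
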